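# A Short Proof of the Linear Expansion for Post-Integrated Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-integrated inference tests the effects of covariates on many outcomes after adjusting for an estimated embedding. Its main guarantee, Theorem 3 of Du, Roeder and Wasserman (2024), is a finite-sample linear expansion whose remainder is bounded uniformly over the outcomes. We derive the expansion from one exact identity and one elementary moment inequality, both proved in full, and we remove one term from the bound. The printed theorem also asserts that its constant does not depend on the number $p$ of outcomes. We show that this assertion is false. The best possible constant has order $(\log p)^{1/2}$, which our proof attains.

## 1. Introduction

Studies that pool heterogeneous samples often summarize unwanted variation by a low-dimensional embedding and then adjust for it in a regression. In genomics, the regression is run on thousands of outcomes at once. Simultaneous inference therefore needs an approximation to the estimator that is accurate for all outcomes together.

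Du, Roeder and Wasserman (2024), henceforth DRW, study this problem for the double residual estimator of Robinson (1988). We take their linear expansion, Theorem 3, as their main theorem, since their confidence intervals and tests rest on it. They deduce it from a theorem on nonlinear link functions. That proof decomposes an estimated influence function into three terms, expands the link, perturbs a matrix inverse, and applies a matrix version of Chebyshev's inequality. Related arguments are reviewed in Appendix A.

A shorter route is to substitute the proposed linear approximation into the normal equations. What is left over is exactly the remainder, multiplied by the sample Gram matrix. The nuisance errors enter through two expressions of the same form, so a single bound handles both.

This note makes three contributions. First, we prove the expansion in this way, under a subset of the assumptions of DRW and without their term in the squared error of the outcome regression. Appendix B contains the whole proof. Second, we show that the theorem cannot be proved exactly as printed, because its constant must grow with $p$, and that our dependence on $p$ has the optimal order. Third, we give brief proofs of the other two theorems in the main text of DRW, with the changes of statement described in Section 3.3.

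## 2. Post-integrated inference

### 2.1 Estimand and estimator

Let $X\in\mathbb R^d$ be the covariates, $Y\in\mathbb R^p$ the outcomes under analysis, and $V=\hat U$ the estimate of a latent vector $U$. As in DRW, the embedding map is treated as fixed, and the regressions $\hat{\mathbb E}[X\mid V]$ and $\hat{\mathbb E}[Y\mid V]$ are fitted on independent data. We condition on those data.

Write $\mathbb P$ for expectation over one observation, $\mathbb P_n$ for the average over $n$ independent observations, and $\mathbb G_n=\sqrt n(\mathbb P_n-\mathbb P)$. The entrywise $\ell_\rho$ norm is $|\cdot|_\rho$, with $|\cdot|=|\cdot|_2$. The largest Euclidean norm of a column of $B$ is $\|B\|_{2,\infty}$. Following DRW, $\|F\|_{L_t}=(\mathbb P|F|_t^t)^{1/t}$ for a random vector $F$.

The true and fitted residuals are
$$
A=X-\mathbb E[X\mid V],\quad R=Y-\mathbb E[Y\mid V],\quad
\hat A=X-\hat{\mathbb E}[X\mid V],\quad \hat R=Y-\hat{\mathbb E}[Y\mid V].
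$$
The nuisance errors $a=\hat A-A$ and $h=\hat R-R$ are functions of $V$. With $\Sigma=\mathbb P AA^\top$ and $\hat\Sigma=\mathbb P_n\hat A\hat A^\top$, the estimand, estimator and influence function are
$$
\tilde\beta=\Sigma^{-1}\mathbb P AR^\top,\qquad
\tilde b=\hat\Sigma^{-1}\mathbb P_n\hat A\hat R^\top,\qquad
\varphi=AR^\top-AA^\top\tilde\beta .
$$
The formula for $\varphi$ in Theorem 3 of DRW has $\mathbb E[Y\mid X]$ in place of $\mathbb E[Y\mid V]$. This is a misprint, as their proof shows. The remainder $\xi$ is defined by
$$
\sqrt n(\tilde b-\tilde\beta)=\Sigma^{-1}\mathbb G_n\varphi+\xi .
$$

### 2.2 Assumptions and the printed bound

Fix $\delta\in(0,1]$, and put $q=2(1+\delta^{-1})$ and $s=2(1+\delta)$. Then $q\ge4$ and $1/q+1/s=1/2$. The following conditions are all contained in Assumptions 4 and 6 of DRW.

**Assumption 1** (Moments). For some $\sigma,M>0$,
$$
\Sigma\succeq\sigma I_d,\qquad \|X\|_{L_2}\le M,\qquad
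\|A\|_{L_q}\vee\|\hat A\|_{L_q}\vee\|R\|_{L_q}\le M .
$$

We measure the errors by $D=\|(\mathbb P_n-\mathbb P)AA^\top\|_{\rm op}$ and
$$
\alpha_s=\|a\|_{L_s},\qquad \alpha_2=\|a\|_{L_2},\qquad
\gamma_s=\big\||h|_\infty\big\|_{L_s},\qquad \gamma_2=\max_j\|h_j\|_{L_2}.
$$
Theorem 3 of DRW asserts that, with probability at least $1-\epsilon$,
$$
\|\xi\|_{2,\infty}\le C\big\{D+\alpha_s+\gamma_s+\sqrt n\,(\alpha_2^2+\alpha_2\gamma_2+ML\gamma_2^2)\big\}. \tag{1}
$$
Here $C=C(\epsilon,\sigma,M,L)$, and $L$ is a smoothness constant inherited from their nonlinear theorem.

## 3. Statistical properties of the double residual estimator

### 3.1 Linear expansion

Put $\lambda=\{\log(ep)\}^{1/2}$ and $\kappa=\lambda\wedge q^{1/2}$. Let $\pi_n$ be the probability that $\hat\Sigma\succeq(\sigma/2)I_d$ fails.

**Theorem 1** (Linear expansion). *Under Assumption 1, for every $\epsilon\in(0,1)$ there is a constant $C=C(\epsilon,\sigma,M)$ such that, for all $n$ and $p$, with probability at least $1-\epsilon-\pi_n$,*
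$$
\|\xi\|_{2,\infty}\le C\big\{\kappa(D+\alpha_s)+\lambda\gamma_s+\sqrt n\,(\alpha_2^2+\alpha_2\gamma_2)\big\}. \tag{2}
$$
*Moreover, $\pi_n\le C_0/n$ for a constant $C_0=C_0(\sigma,M)$.*

The lemma behind the proof in DRW assumes $\hat\Sigma\succeq\sigma I_d$, in which case $\pi_n=0$. Without that assumption, $\pi_n$ can be absorbed into $\epsilon$ once $n\ge2C_0/\epsilon$. Some such provision is needed, since $\tilde b$ is undefined when $n<d$.

Theorem 1 gives (1) in the following forms.

1. For any single outcome, (1) holds with a constant of the printed form and without the term in $\gamma_2^2$.
2. For all outcomes together, the same is true with the constant multiplied by $\lambda$.
3. If $L>0$ and $\lambda\gamma_s\le\sqrt n\gamma_2^2$, then (1) holds with a constant that may depend on $\delta$ but not on $p$. For example, this condition holds for large $n$ if $\gamma_s\asymp\gamma_2\asymp n^{-1/3}$ and $\log p=o(n^{1/3})$.

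Because $\gamma_2^2$ is absent from (2), the outcome regression need not converge faster than $n^{-1/4}$.

**Corollary 1** (Doubly robust inference). *Let Assumption 1 hold with fixed $\delta,\sigma,M$ as $n\to\infty$. Suppose that $\alpha_s+\gamma_s=o_{\mathbb P}(1)$ and $\alpha_2^2+\alpha_2\gamma_2=o_{\mathbb P}(n^{-1/2})$.*

*(i) For each $j$, $\xi_{\cdot j}=o_{\mathbb P}(1)$, however $p$ grows. If also $\lambda\gamma_s=o_{\mathbb P}(1)$, then $\|\xi\|_{2,\infty}=o_{\mathbb P}(1)$.*

*(ii) Suppose that $\Sigma^{-1}\operatorname{Var}(\varphi_{\cdot j})\Sigma^{-1}\to\Omega_j$, and that either $\delta<1$ or the law of $(X,V,Y_j)$ does not vary with $n$. Then $\sqrt n(\tilde b_{\cdot j}-\tilde\beta_{\cdot j})\to\mathcal N_d(0,\Omega_j)$ in distribution.*

### 3.2 Dependence on the number of outcomes

The next result shows that the factors multiplying $\gamma_s$ and $D$ in (2) are necessary. Let $N_1,N_2,\ldots$ be independent standard normal variables.

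**Proposition 1** (Lower bounds). *For every $p$ and $\delta$, there are examples of the following kinds that satisfy Assumptions 4 and 6 of DRW with $d=1$, $\sigma=1/3$ and $M=3$.*

*(i) We have $\hat\Sigma=\Sigma=1$, $D=0$, $a=0$ and $\gamma_s=\gamma_2=n^{-1/2}$. As $n\to\infty$,*
$$
\|\xi\|_{2,\infty}/\gamma_s\to\max_{j\le p}|N_j|\quad\text{in distribution}.
$$
*If instead $p=n2^n$, then $\|\xi\|_{2,\infty}=1$ with probability at least $1-e^{-n}$.*

*(ii) We have $a=0$ and $h=0$. As $n\to\infty$, with $p'=p\wedge\lfloor e^q\rfloor$,*
$$
\|\xi\|_{2,\infty}/D\to3^{3/2}\max_{j\le p'}|N_j|\quad\text{in distribution}.
$$

In (i), the right side of (1) equals $C(1+ML)\gamma_s$. The probability that (1) holds therefore tends to
$$
\big[\Pr\{|N_1|\le C(1+ML)\}\big]^p ,
$$
which is arbitrarily small for large $p$ if $C$ does not depend on $p$. Since $\max_{j\le p}|N_j|/(2\log p)^{1/2}\to1$ in probability, the constant must grow at least like $(\log p)^{1/2}$. With $p=n2^n$, the printed bound tends to zero while the remainder does not. Part (ii) likewise shows that $\kappa$ is the correct order for the coefficient of $D$.

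**Remark 1** (Source of the discrepancy). The matrix Chebyshev inequality in the supplement of DRW uses $\mathbb E\|\mathbb G_nF\|_{2,\infty}^2\le\mathbb P\|F\|_{2,\infty}^2$ for centred $F$. This would be valid for a Hilbert norm, but it fails for a maximum over columns. Lemma B1 supplies the missing factor.

### 3.3 Identification and bias

The two results below are not used in the proof of Theorem 1.

Let $W$ denote the control outcomes. Theorem 1 of DRW assumes consistency, positivity $f(x\mid u)>0$, latent ignorability and $(X,Y)\perp\!\!\!\perp W\mid U$, together with two further conditions.

- *Equivalence:* every admissible density $\tilde f(w,u)$ is the density of $(W,v(U))$ for some invertible $v$.
- *Completeness:* for square-integrable $g$, $\mathbb E[g(U)\mid W,X=x]=0$ implies $g(U)=0$.

That theorem claims that $f(x)=\int\tilde f(x\mid u)\tilde f(u)\,du$ has a unique solution. However, $\tilde f(x\mid u)=f(x)$ is always a solution, so uniqueness fails whenever $X$ and $U$ are dependent. The remedy is to keep $w$ in the equation.

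**Proposition 2** (Nonparametric identification). *Under these assumptions, for any admissible $\tilde f(w,u)$, the conditional density $k$ of $(X,Y)$ given $v(U)$ solves*
$$
f(x,y,w)=\int k(x,y\mid u)\tilde f(w,u)\,du. \tag{3}
$$
*Write $k(x\mid u)=\int k(x,y\mid u)\,dy$. The solution is unique in the class covered by completeness, namely among those $k'$ for which $(k'-k)(x,y\mid\cdot)/k(x\mid\cdot)$ is square-integrable. The potential outcomes under treatment $x$ have density*
$$
\int\frac{k(x,y\mid u)}{k(x\mid u)}\,\tilde f(w,u)\,du .
$$

Omitting $Y$ from (3) gives the corrected first equation of DRW. Factoring $k$ gives their second equation.

For the bias, let $\beta$ be defined as $\tilde\beta$ is, with $U$ in place of $V$. Put $\mu_X(u)=\mathbb E[X\mid U=u]$ and $\ell=\|V-v(U)\|_{L_2}$.

**Proposition 3** (Bias of main effects). *Suppose that $\Sigma\succeq\sigma I_d$, that $V\perp\!\!\!\perp X\mid U$, and that $|\mu_X(u)-\mu_X(u')|\le L_X|v(u)-v(u')|$ for all $u,u'$. Then, for every $j$,*
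$$
|\tilde\beta_{\cdot j}-\beta_{\cdot j}|\le\sigma^{-1}L_X\,\ell\,\|Y_j-\beta_{\cdot j}^\top X\|_{L_2}.
$$

Under Assumption 4 of DRW, this gives the uniform rate $O(\ell)$ of their Theorem 2. The statement differs from theirs in three respects. It makes explicit the conditional independence that holds when $V$ is computed from surrogate controls. It measures smoothness in the same coordinates as $\ell$. Its constant is linear in $L_X$ and involves no smoothness of the outcome regression.

## 4. Discussion

The proof of Theorem 1 uses the linearity of the normal equations and the orthogonality of the residuals to functions of the embedding. It extends to nonlinear links by changing one expectation; see Remark C1. For inference on a single outcome, the correction to DRW costs nothing. For simultaneous inference, consistency of the outcome regressions should be strengthened to $\lambda\gamma_s=o_{\mathbb P}(1)$.

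Under the norm convention of DRW, the condition $\|R\|_{L_q}\le M$ bounds a sum over outcomes, which is restrictive for large $p$. It can be weakened to $\||R|_\infty\|_{L_q}\le M$. Taking $\rho=\infty$ throughout the proof then gives (2) with $\lambda$ in place of $\kappa$.

## Appendix A. Related work

**Residual regression.** The product form of the bias, used in Part (2) below, is classical. It underlies Robinson (1988), Chernozhukov et al. (2018), Newey and Robins (2018) and McClean et al. (2024). The closest argument is that of Chernozhukov et al. (2018) for scores linear in the parameter. It is asymptotic, concerns a parameter of fixed dimension, and treats the score and the inverse Jacobian separately. With known nuisance functions, identity (B1) reduces to the least squares algebra behind deterministic inequalities such as those of Kuchibhotla et al. (2019).

**Many outcomes.** Quintas-Martinez (2022) gives finite-sample guarantees for double machine learning with many targets. Du, Zeng et al. (2024, Lemma 1) control the empirical process term over many outcomes, with logarithmic factors, by citing a maximal inequality. Lemma B1 is a form of Nemirovski's inequality, and we include its standard symmetrization proof; see Dümbgen et al. (2010, Lemma 3.2). Proposition 1 adapts their Example 1.2 to the double residual estimator. The contribution here is the reduction of the DRW expansion to these elementary facts, and the corrected statement that results.

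**Identification and bias.** Proposition 2 follows the equivalence and completeness strategy of Miao et al. (2023) and DRW. The identity behind Proposition 3 is an omitted variable bias formula; compare Chernozhukov et al. (2022).

## Appendix B. Linear expansion

### B.1 Proof of Theorem 1

Write $\|\cdot\|$ for $\|\cdot\|_{2,\infty}$, and let $\lesssim$ hide constants depending only on $\sigma$ and $M$. Since $\sigma d\le\operatorname{tr}\Sigma\le M^2$, we have $d\lesssim1$. Hence the $\ell_\rho$ norms on $\mathbb R^d$ are equivalent up to such constants, and $\|KB\|\le\|K\|_{\rm op}\|B\|\lesssim\|K\|\|B\|$ for $K\in\mathbb R^{d\times d}$.

**Part (1) An exact identity.** Let $Z=\Sigma^{-1}\mathbb G_n\varphi$, and let $b^\circ=\tilde\beta+Z/\sqrt n$ be the proposed approximation, so that $\xi=\sqrt n(\tilde b-b^\circ)$. Put $S=\mathbb P_nAA^\top$ and
$$
\Delta_R=\sqrt n\,\mathbb P_n(\hat A\hat R^\top-AR^\top),\qquad
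\Delta_A=\sqrt n\,\mathbb P_n(\hat A\hat A^\top-AA^\top).
$$
Because $\mathbb P\varphi=0$, we have $\sqrt n(\mathbb P_nAR^\top-Sb^\circ)=\sqrt n\,\mathbb P_n\varphi-SZ=(\Sigma-S)Z$. Whenever $\hat\Sigma$ is invertible, it follows that
$$
\hat\Sigma\,\xi=\sqrt n\,(\mathbb P_n\hat A\hat R^\top-\hat\Sigma b^\circ)
=\Delta_R-\Delta_Ab^\circ+(\Sigma-S)Z. \tag{B1}
$$

**Part (2) Expectations.** We have $\hat A\hat R^\top-AR^\top=\hat Ah^\top+aR^\top$. The mean of this expression is $\mathbb P ah^\top$, because $A$ and $R$ have conditional mean zero given $V$. Thus
$$
\Delta_R=\mathbb G_n(\hat Ah^\top)+\mathbb G_n(aR^\top)+\sqrt n\,\mathbb P ah^\top .
$$
Apply Lemma B1 to the first term with $\rho=\infty$ and to the second with $\rho=q$. In each case, follow it by Hölder's inequality with $1/q+1/s=1/2$. Apply the Cauchy–Schwarz inequality to each column of the third term. This gives
$$
\mathbb E\|\Delta_R\|\lesssim\lambda\gamma_s+\kappa\alpha_s+\sqrt n\,\alpha_2\gamma_2 .
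$$
The same bound with $X$ in place of $Y$, so that there are $d\lesssim1$ outcomes, gives
$$
\mathbb E\|\Delta_A\|\lesssim\alpha_s+\sqrt n\,\alpha_2^2 .
$$
Next, $\|\tilde\beta\|\le\sigma^{-1}\mathbb P(|A||R|_\infty)\lesssim1$, and hence $\mathbb P\|\varphi\|\lesssim1$. The triangle inequality, and Lemma B1 with $\rho=q\ge4$, now give
$$
\mathbb E\|b^\circ\|\le\|\tilde\beta\|+\sigma^{-1}\mathbb P\|\varphi\|\lesssim1,\qquad
\mathbb E\|Z\|\lesssim\mathbb E\|\mathbb G_n(AR^\top)\|+\mathbb E\|\mathbb G_n(AA^\top)\|\lesssim\kappa .
$$

**Part (3) Conclusion.** By Markov's inequality, with probability at least $1-\epsilon$, each of $\|\Delta_R\|$, $\|\Delta_A\|$, $\|b^\circ\|$ and $\|Z\|$ is at most $4/\epsilon$ times its expectation. Outside a further event of probability $\pi_n$, we have $\|\xi\|\le(2/\sigma)\|\hat\Sigma\xi\|$. Since $\|\Sigma-S\|_{\rm op}=D$, identity (B1) yields (2).

Finally, $\mathbb E\hat\Sigma=\Sigma+\mathbb P aa^\top\succeq\sigma I_d$. Summing the variances of the entries gives $\mathbb E|\hat\Sigma-\mathbb E\hat\Sigma|^2\le\mathbb P|\hat A|^4/n\lesssim1/n$. Chebyshev's inequality then gives $\pi_n\lesssim1/n$. ∎

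### B.2 Auxiliary lemma

**Lemma B1** (Moment inequality). *Let $F\in\mathbb R^d$ and $H\in\mathbb R^p$ be functions of one observation. For $\rho\in[2,\infty]$ and $t=\rho\wedge\log(ep)$,*
$$
\mathbb E\|\mathbb G_n(FH^\top)\|_{2,\infty}^2\le4e^2\,d\,t\;\mathbb P\big(|F|^2|H|_\rho^2\big).
$$

*Proof.* Let $k=\lceil t/2\rceil$, so that $k\le t\le2k$. Then $|H|_{2k}\le|H|_t\le e|H|_\rho$, because either $t=\rho$ or $p^{1/t}\le e$.

Let $\omega_i$ be independent uniform signs. Their odd moments vanish, and their even moments are at most those of a standard normal variable. Expanding the power therefore gives, for real $x_i$,
$$
\mathbb E\Big(\sum_i\omega_ix_i\Big)^{2k}\le1\cdot3\cdots(2k-1)\Big(\sum_ix_i^2\Big)^k\le\Big(k\sum_ix_i^2\Big)^k .
$$
Put $T_i=F_iH_i^\top-F_i'H_i'^\top$, where primes denote an independent sample. Apply Jensen's inequality, then the last display to each entry, then the triangle inequality in $\ell_k$:
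$$
\mathbb E_\omega\Big|\sum_i\omega_iT_i\Big|_{2k}^2
\le k\Big\{\sum_{l,j}\Big(\sum_iT_{i,lj}^2\Big)^k\Big\}^{1/k}
\le k\sum_i|T_i|_{2k}^2 .
$$
The $T_i$ are independent and symmetric, so Jensen's inequality over the primed sample gives
$$
\mathbb E|\mathbb G_n(FH^\top)|_{2k}^2
\le\frac1n\,\mathbb E\Big|\sum_i\omega_iT_i\Big|_{2k}^2
\le k\,\mathbb E|T_1|_{2k}^2
\le4e^2t\;\mathbb P\big(|F|^2|H|_\rho^2\big).
$$
The lemma follows from $\|B\|_{2,\infty}^2\le d\,|B|_{2k}^2$. ∎

## Appendix C. Consequences and companion results

### C.1 Proof of Corollary 1

We have $\kappa\le q^{1/2}$ and $\pi_n\to0$. Also $D=O_{\mathbb P}(n^{-1/2})$, because $A$ has bounded fourth moments. Part (i) follows by applying Theorem 1 first to $Y_j$ alone and then to $Y$.

For (ii), it remains to show that $\Sigma^{-1}\mathbb G_n\varphi_{\cdot j}$ is asymptotically normal. For a fixed law, this is the ordinary central limit theorem. For $\delta<1$, the bound $|\varphi_{\cdot j}|\lesssim|A||R_j|+|A|^2$ gives bounded moments of order $q/2>2$, so Lyapunov's theorem applies. ∎

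**Remark C1** (Nonlinear links). For a differentiable link $g$, let $\mu=\mathbb E[Y\mid X,V]$ and $\nu=\mathbb E[g(\mu)\mid V]$. The procedure of Vansteelandt and Dukes (2022), used by DRW, replaces the outcome residuals by
$$
R=g'(\mu)\odot(Y-\mu)+g(\mu)-\nu,\qquad
\hat R=g'(\hat\mu)\odot(Y-\hat\mu)+g(\hat\mu)-\hat\nu .
$$
We still have $\mathbb E[R\mid V]=0$. With $Q=g(\mu)-g(\hat\mu)-g'(\hat\mu)\odot(\mu-\hat\mu)$, we now have $\mathbb E[h\mid X,V]=\nu-\hat\nu-Q$. The only change in Appendix B is that the mean $\mathbb P ah^\top$ becomes $\mathbb P a(\nu-\hat\nu)^\top-\mathbb P\hat AQ^\top$. Under Assumption 1 for this $R$, bound (2) therefore holds with $\gamma_2=\max_j\|\nu_j-\hat\nu_j\|_{L_2}$ and the additional term $C\sqrt n\max_j\|Q_j\|_{L_2}$.

### C.2 Proof of Proposition 1

In both examples, let $U=V$ be uniform on $[0,1]$; it can also serve as the control outcome. Let $Y_1,\ldots,Y_{p'}$ be independent uniform signs, and let the other $Y_j$ be zero. Take $X$, $V$ and $Y$ independent, with $\mathbb EX=0$, and set $\hat{\mathbb E}[X\mid V]=0$. Then $\beta=\tilde\beta=0$, $a=0$ and $\|R\|_{L_q}=(p')^{1/q}\le e<3$. The remaining assumptions are immediate from the choices below.

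**Part (i).** Let $X$ be a uniform sign, and let $r_j(V)\in\{-1,1\}$ encode the $j$th binary digit of $V$. Set $\hat{\mathbb E}[Y_j\mid V]=-n^{-1/2}r_j(V)$. Then $\hat\Sigma=\Sigma=1$, $D=0$ and $h_j=n^{-1/2}r_j(V)$, so
$$
\xi_j=\sqrt n\,\mathbb P_n(Xh_j)=\frac1n\sum_{i=1}^nX_i\,r_j(V_i).
$$
The $np$ variables $X_ir_j(V_i)$ are independent uniform signs. For fixed $p$, the central limit theorem gives the stated limit. For $p=n2^n$, the probability that no $\xi_j$ equals one is $(1-2^{-n})^p\le e^{-n}$.

**Part (ii).** Let $X$ be uniform on $[-1,1]$, and set $\hat{\mathbb E}[Y\mid V]=0$. Then $\Sigma=1/3$ and $D=|S-1/3|>0$ almost surely, where $S=\mathbb P_nX^2$. Since $\xi_j=(S^{-1}-3)\,\mathbb G_n(XY_j)$,
$$
\|\xi\|_{2,\infty}/D=(3/S)\max_{j\le p'}|\mathbb G_n(XY_j)| .
$$
The variables $XY_j$, $j\le p'$, are uncorrelated with variance $1/3$, and $S\to1/3$ in probability. The central limit theorem completes the proof. ∎

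### C.3 Proof of Proposition 2

The assumptions are unchanged if $U$ is replaced by $v(U)$, so we may take $\tilde f(w,u)=f(w,u)$. By conditional independence, $k=f(x,y\mid u)$ solves (3). For another solution $k'$, put $g(u)=(k'-k)(x,y\mid u)/f(x\mid u)$. Subtracting the two equations gives
$$
0=\int g(u)f(x\mid u)f(w,u)\,du=f(x,w)\,\mathbb E[g(U)\mid W=w,X=x].
$$
Completeness gives $g(U)=0$ almost surely.

By consistency, positivity and ignorability, the potential outcome density is $\int f(w,y\mid x,u)f(u)\,du$. Conditional independence turns this into $\int f(y\mid x,u)f(w,u)\,du$, which is the stated formula. ∎

### C.4 Proof of Proposition 3

Put $\zeta=Y_j-\beta_{\cdot j}^\top X$. The definitions of the two estimands give $\mathbb P(A\zeta)=\Sigma(\tilde\beta_{\cdot j}-\beta_{\cdot j})$ and $\mathbb P[\{X-\mu_X(U)\}\zeta]=0$. Subtracting,
$$
\Sigma(\tilde\beta_{\cdot j}-\beta_{\cdot j})=\mathbb P\big[\{\mu_X(U)-\mathbb E[X\mid V]\}\,\zeta\big].
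$$
Conditional independence gives $\mathbb E[X\mid V]=\mathbb E[\mu_X(U)\mid V]$. Let $U'$ be a conditionally independent copy of $U$ given $V$. Then
$$
\mathbb E\big|\mu_X(U)-\mathbb E[X\mid V]\big|^2
=\tfrac12\mathbb E|\mu_X(U)-\mu_X(U')|^2
\le\tfrac12L_X^2\,\mathbb E|v(U)-v(U')|^2 .
$$
The last expression equals $L_X^2\,\mathbb E|v(U)-\mathbb E[v(U)\mid V]|^2$. This is at most $L_X^2\ell^2$, because conditional expectation minimizes mean squared error among functions of $V$. The Cauchy–Schwarz inequality and $\Sigma\succeq\sigma I_d$ finish the proof. ∎
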